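\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\holder}[1]{\|#1\|_{\frac12}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}

\title{An Inverse Search Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A prize is hidden in one of finitely many boxes according to a density $p$, and $W_I(p)$ is the least expected number of boxes that must be opened to find it. We ask whether $p$ can be recovered from the numbers $W_I(p^{\times k})$, $k=1,2,\ldots$, belonging to its Cartesian powers. It can, up to relabeling, whenever its probabilities are distinct, and an exponentially small relative error in the numbers does no harm. When ties are allowed we find all the finite densities that give the same numbers as $p$. There are finitely many, and they are obtained by reflecting factors of a polynomial with integer coefficients. Two densities with the same numbers can have entropies arbitrarily far apart. With ties allowed, no fixed number of powers can replace the whole sequence, even for five boxes.
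\end{abstract}
\maketitle

\section{The Problem In Reverse}

A prize is hidden in one of $N$ boxes, box $i$ being chosen with probability $p(i)>0$. If the boxes are numbered so that $p(1)\geq p(2)\geq\cdots$, then the least expected number of openings needed to find it is
$$
W_I(p)=\sum_i i\,p(i).
$$
Buck and Wiedemann \cite{BW} call this the \emph{ideal work} of the \emph{hiding density} $p$. It is also known as the guesswork \cite{Massey}. The Cartesian product $p\times q$ gives probability $p(i)q(j)$ to the box $(i,j)$, and we call
$$
W_I(p),\quad W_I(p^{\times2}),\quad W_I(p^{\times3}),\ \ldots
$$
the \emph{work sequence} of $p$. Its exponential growth rate is $\holder{p}=(\sum_i\sqrt{p(i)})^2$; see \cite{Arikan,BW}. Buck and Wiedemann obtain its precise asymptotics from a formula that involves only $\holder{p}$ and the symmetric probability measure
$$
\zeta=\holder{p}^{-1}\sum_{i,j}\sqrt{p(i)p(j)}\;\delta_{\log(p(i)/p(j))}.
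$$

Suppose that we are given the work sequence. Can we tell how the prize was hidden? Densities that differ only in the labels of the boxes will be regarded as equal. Two unequal densities with the same work sequence will be called \emph{twins}.

\begin{theorem}\label{thm:main}
Let $p$ and $q$ be densities on finite sets, not assumed to have the same size, and suppose that the probabilities $p(i)$ are distinct. If
$$
W_I(p^{\times k})/W_I(q^{\times k})=1+O(\theta^k)
$$
for some $0<\theta<1$, then $q=p$.
\end{theorem}

Some hypothesis about ties is needed, because
\begin{equation}\label{eqn:four}
\left(\tfrac12,\tfrac16,\tfrac16,\tfrac16\right)\quad\text{and}\quad\left(\tfrac38,\tfrac38,\tfrac18,\tfrac18\right)
\end{equation}
turn out to be twins. For an arbitrary finite density we show that the work sequence carries exactly the information in $\holder{p}$ and $\zeta$ (Theorem~\ref{thm:finite}), and we list all the twins (Theorem~\ref{thm:twins}). The last three sections show that the sequence does not determine the entropy, that it cannot be truncated, and that Theorem~\ref{thm:main} fails for infinitely many boxes.

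We have not seen this question asked about guesswork. Beirami et al.\ \cite{Beirami} solve a different inverse problem, in which the optimal \emph{order} of the boxes is given for every power. The closest relative of our question is due to Braverman, Mallows and Shepp \cite{BMS}, who ask whether a random walk $S_k$ is determined by the numbers $\mathbf{E}|S_k|$. They prove that the normal law is so determined among symmetric laws, and they give examples of nonuniqueness. Il'inskii and Chistyakov \cite{IC} give sufficient conditions for uniqueness among symmetric laws, using characteristic functions and Cauchy integrals, as we do. Kwa\'snicki \cite{Kwasnicki} recovers a random walk from much more data, namely the restrictions of the laws of all the $S_k$ to the positive half line.

The particular difficulty here is that $\zeta$ is discrete. Its characteristic function returns arbitrarily close to $1$ infinitely often, so infinitely many peaks contribute to the work and no exponential gap separates the central peak from the rest. Section~\ref{sec:3} separates them by another method.

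\section{The Work As A Moment}\label{sec:2}

In this section and the next it costs nothing to allow countably many boxes. Put
$$
Z_p(s)=\sum_i p(i)^s,
$$
and call $p$ \emph{light-tailed} if this sum converges for some $s<1/2$. Every finite density is light-tailed. For light-tailed $p$ the function
$$
f_p(t)=Z_p(\tfrac12+it)\,Z_p(\tfrac12-it)=\holder{p}\int e^{itx}\,d\zeta(x)
$$
is even and analytic near the real axis. For real $t$ we have $0\leq f_p(t)\leq f_p(0)=\holder{p}$. Also $f_{p\times q}=f_pf_q$.

It is convenient to write $G(p)=2W_I(p)-1$. Let $\gamma$ be the Cauchy probability measure
$$
d\gamma(t)=\frac{2\,dt}{\pi(1+4t^2)},\qquad\text{for which}\qquad\int e^{itx}\,d\gamma(t)=e^{-|x|/2}.
$$
The first lemma is a Fourier transform of \cite[Theorem 8]{BW}.

\begin{lemma}\label{lemma:moment}
For light-tailed $p$,
$$
G(p)=\sum_{i,j}\min(p(i),p(j))=\int f_p\,d\gamma .
$$
Consequently $G(p^{\times k})=\int f_p^k\,d\gamma$.
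\end{lemma}
\begin{proof}
With the boxes sorted, the double sum is $\sum_i(2i-1)p(i)$. The second equality follows term by term from $\min(a,a')=\sqrt{aa'}\,e^{-|\log(a/a')|/2}$.
\end{proof}

A change of variable lets us treat the lattice and non-lattice cases of \cite{BW} together. If the numbers $\log(p(i)/p(j))$ generate a group $b\Z$ with $b>0$, we call $b$ the \emph{period} of $p$. Otherwise they generate a dense group, or $p$ is uniform, and we say that the period is $b=0$. Put
$$
T_0(t)=2t,\qquad T_b(t)=\frac{\tan(bt/2)}{\tanh(b/4)}\quad(b>0).
$$
When $b>0$ we have $f_p(t+2\pi/b)=f_p(t)$, and $T_b$ maps $(-\pi/b,\pi/b)$ onto $\R$ with a real-analytic inverse. The following definition therefore makes sense.

\begin{definition}
The \emph{profile} of a light-tailed density $p$ of period $b$ is the real-analytic function $\Phi_p$ on $\R$ such that $f_p(t)=\Phi_p(T_b(t))$ wherever $T_b(t)$ is finite.
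\end{definition}

\begin{lemma}\label{lemma:profile}
For every $b\geq0$ the map $T_b$ carries $\gamma$ to the measure $dx/(\pi(1+x^2))$. Hence, for light-tailed $p$,
\begin{equation}\label{eqn:profile}
G(p^{\times k})=\frac1\pi\int\frac{\Phi_p(x)^k}{1+x^2}\,dx .
\end{equation}
\end{lemma}
\begin{proof}
This is immediate for $b=0$. For $b>0$ put $\beta=e^{-b/2}$. Under $\gamma$ the angle $\omega=bt$ modulo $2\pi$ has Fourier coefficients $\beta^{|m|}$, so its density on $(-\pi,\pi)$ is
$$
\frac1{2\pi}\,\frac{1-\beta^2}{1-2\beta\cos\omega+\beta^2}
=\frac1\pi\,\frac{d}{d\omega}\arctan\left(\frac{1+\beta}{1-\beta}\tan\frac\omega2\right).
$$
Since $(1-\beta)/(1+\beta)=\tanh(b/4)$, the argument of the arctangent is $T_b(t)$.
\end{proof}

\section{How Much Do The Moments Remember?}\label{sec:3}

The moments of $f_p$ determine how much $\gamma$-measure lies above each level. At a level just below the maximum, this measure is shared among infinitely many peaks, whose heights may accumulate. Each peak, however, begins to contribute with a square root singularity. The next lemma says that such singularities cannot cancel unless they occur at the same place. We write $x_+=\max(x,0)$.

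\begin{lemma}\label{lemma:peel}
Let $0<\delta<R$. Let $\mu_0,\mu_1,\ldots$ be purely atomic signed measures on $[0,\delta)$, with $\mu_j$ of total variation at most $CR^{-j}$. If
$$
\sum_{j\geq0}\int(y-c)_+^{j+1/2}\,d\mu_j(c)=0\qquad(0<y<\delta),
$$
then every $\mu_j$ is zero.
\end{lemma}
\begin{proof}
Multiply by $(x-y)^{-1/2}$ and integrate over $0<y<x$. Everything converges absolutely because $\delta<R$, and the result is
\begin{equation}\label{eqn:abel}
\sum_{j\geq0}e_j\int(x-c)_+^{j+1}\,d\mu_j(c)=0,\qquad e_j=\int_0^1\frac{y^{j+1/2}}{\sqrt{1-y}}\,dy .
\end{equation}
Here $0<e_j<2$. The identity holds trivially for $x\leq0$, so it holds on $(-\infty,\delta)$, where the series converges uniformly.

Suppose that $m$ is the least index with $\mu_m\neq0$, and differentiate \eqref{eqn:abel} $m+2$ times in the sense of distributions. The term $j=m$ becomes $e_m(m+1)!\,\mu_m$. A term with $j>m$ becomes a function bounded by $2C(j+1)^{m+2}\delta^{j-m-1}R^{-j}$, and these bounds have a finite sum. Thus $\mu_m$ has a bounded density with respect to Lebesgue measure. Being purely atomic, it must be zero, a contradiction.
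\end{proof}

To apply this we need estimates that hold for all the high peaks at once. They are available because every high peak of a characteristic function is nearly a copy of the central one.

\begin{lemma}\label{lemma:peaks}
Let $p$ be light-tailed and not uniform, with period $b$, and put $u=1-f_p/\holder{p}$. For small $y>0$ let $\tau_p(y)$ be the least positive solution of $u(\tau)=y$. There are numbers $C$ and $0<\delta<R$, and purely atomic signed measures $\mu_j$ on $[0,\delta)$ of total variation at most $CR^{-j}$, such that for $0<y<\delta$,
\begin{align}
\gamma\{t\mid u(t)<y\}&=\sum_{j\geq0}\int(y-c)_+^{j+1/2}\,d\mu_j(c),\label{eqn:all}\\
\frac2\pi\arctan T_b(\tau_p(y))&=\sum_{j\geq0}\mu_j(\{0\})\,y^{j+1/2}.\label{eqn:top}
\end{align}
\end{lemma}
\begin{proof}
Since $p$ is light-tailed, there is an $\eta>0$ such that $K=\int e^{2\eta|x|}\,d\zeta(x)$ is finite. Then $u(z)=1-\int e^{izx}\,d\zeta(x)$ is analytic for $|\operatorname{Im}z|<2\eta$, and $u''(0)=\sigma^2>0$, where $\sigma^2$ is the variance of $\zeta$. For real $t$ and complex $z$ with $|z|\leq\eta$, the Cauchy--Schwarz inequality gives
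$$
|u(t+z)-u(z)|^2\leq K\int|e^{itx}-1|^2\,d\zeta(x)=2Ku(t).
$$
Fix $0<\lambda\leq\min(\eta/2,1/4)$ so that $|u''(z)-\sigma^2|\leq\sigma^2/8$ for $|z|\leq\lambda$. By Cauchy's estimate applied to $u(t+z)-u(z)$, there is a $\delta_0>0$ such that
\begin{equation}\label{eqn:convex}
|u''(t+z)-\sigma^2|\leq\sigma^2/4\qquad\text{whenever } u(t)<\delta_0\text{ and }|z|\leq\lambda .
\end{equation}

Let $J_n$ be the components of the open set $\{t\in\R\mid u(t)<\delta_0\}$. On $J_n$ we have $0\leq u<\delta_0$ and $u''\geq3\sigma^2/4$. So $J_n$ is a bounded interval, and $u$ has a unique minimum in it, at a point $t_n$. Put $c_n=u(t_n)$. By \eqref{eqn:convex}, $u'$ has no other real zero within $\lambda$ of $t_n$. The points $t_n$ are therefore at least $\lambda$ apart, and
\begin{equation}\label{eqn:summable}
\sum_n\frac1{1+t_n^2}<\infty .
\end{equation}

Taylor's formula gives $u(t_n+z)=c_n+z^2h_n(z)$, where
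$$
h_n(z)=\int_0^1(1-\xi)\,u''(t_n+\xi z)\,d\xi,\qquad|h_n(z)-\sigma^2/2|\leq\sigma^2/8\quad(|z|\leq\lambda).
$$
The functions $v_n(z)=z\sqrt{h_n(z)}$ are analytic on this disc and satisfy $|v_n|\leq\sigma\lambda$, $v_n(0)=0$ and $v_n'(0)\geq\sigma/2$. These bounds do not depend on $n$. The inverse function theorem therefore gives a single $\rho>0$ such that each $v_n$ has an analytic inverse $z_n(v)$ on $|v|\leq\rho$, with $z_n(0)=0$ and $|z_n(v)|<\lambda$. For real $v$, the number $z_n(v)$ is real and has the sign of $v$.

Take $R=\rho^2$ and $\delta=\min(\delta_0,R/2)$, and let $0<y<\delta$. If $y\leq c_n$, no point of $J_n$ has $u<y$. If $y>c_n$, put $v=\sqrt{y-c_n}$. By convexity, the part of $J_n$ where $u<y$ is the interval from $t_n+z_n(-v)$ to $t_n+z_n(v)$. Its $\gamma$-measure is
$$
E_n(v)=\frac2\pi\int_{z_n(-v)}^{z_n(v)}\frac{dz}{1+4(t_n+z)^2}.
$$
Because $\lambda\leq1/4$, this formula defines an odd analytic function on $|v|\leq\rho$, bounded by $C_1/(1+t_n^2)$ with $C_1$ independent of $n$. Hence
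$$
E_n(v)=\sum_{j\geq0}a_{nj}v^{2j+1},\qquad|a_{nj}|\leq\frac{C_1\rho^{-2j-1}}{1+t_n^2}.
$$
Let $\mu_j$ be the sum of point masses $a_{nj}$ at the points $c_n$, over those $n$ with $c_n<\delta$. The bound on its total variation follows from \eqref{eqn:summable}, and summing over $n$ gives \eqref{eqn:all}.

The right side of \eqref{eqn:top} is the total measure of the intervals with $c_n=0$. Now $u(t)=0$ exactly when $tx\in2\pi\Z$ for every atom $x$ of $\zeta$. If $b=0$ this means $t=0$, and if $b>0$ it means $t\in(2\pi/b)\Z$. Since $u$ is even, and periodic in the second case, the union of these intervals is $\{t\mid|T_b(t)|<T_b(\tau_p(y))\}$. Lemma~\ref{lemma:profile} now gives \eqref{eqn:top}.
\end{proof}

\begin{theorem}\label{thm:profile}
For light-tailed densities $p$ and $q$ the following are equivalent.
\begin{enumerate}
\item[(a)] They have the same work sequence.
\item[(b)] $W_I(p^{\times k})=W_I(q^{\times k})$ for all $k$ in a set $S$ with $\sum_{k\in S}1/k=\infty$.
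\item[(c)] $W_I(p^{\times k})/W_I(q^{\times k})=1+O(\theta^k)$ for some $0<\theta<1$.
\item[(d)] $\Phi_p=\Phi_q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b) and (c), and (d) implies (a) by \eqref{eqn:profile}. M\"untz's theorem says that, for $S$ as in (b), the function $1$ and the powers $x^k$ with $k\in S$ span a dense subspace of $C[0,a]$ for every $a>0$. Thus (b) forces $f_p$ and $f_q$ to have the same distribution under $\gamma$, which gives (a).

It remains to deduce (d) from (c). By Lemma~\ref{lemma:moment}, $G(p^{\times k})^{1/k}$ tends to $\max f_p=\holder{p}$, so $\holder{p}$ and $\holder{q}$ have a common value $M$. If $p$ is uniform then $f_p=M$ identically. If it is not, then $G(p^{\times k})/M^k\to0$ by dominated convergence. So either both densities are uniform, and both profiles are the constant $M$, or neither is uniform. Assume the latter.

Let $\nu$ be the difference of the distributions of $f_p/M$ and $f_q/M$ under $\gamma$. It is a signed measure on $[0,1]$, and by (c) its moments satisfy $m_k=O(\theta^k)$. For $|z|>1$,
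$$
\int\frac{d\nu(x)}{z-x}=\sum_{k\geq0}m_kz^{-k-1}.
$$
The series converges for $|z|>\theta$, so the identity persists for $|z|>\theta$, $\operatorname{Im}z>0$. The series is real on $(\theta,\infty)$, so the Stieltjes inversion formula shows that $\nu$ vanishes on $(\theta,1]$.

It follows that the left side of \eqref{eqn:all} is the same for $p$ and $q$ when $y$ is small. Restrict the two families of measures from Lemma~\ref{lemma:peaks} to a common short interval $[0,\delta)$ and subtract. Lemma~\ref{lemma:peel} shows that the families coincide there, and in particular that they have the same atoms at $0$. If $b$ and $b'$ are the periods of $p$ and $q$, then \eqref{eqn:top} gives
$$
T_b(\tau_p(y))=T_{b'}(\tau_q(y))
$$
for all small $y>0$. Call this number $x(y)$. By the definition of the profile,
$$
\Phi_p(x(y))=M(1-y)=\Phi_q(x(y)).
$$
The numbers $x(y)$ are positive and tend to $0$ with $y$. Both profiles are real-analytic on $\R$, so they are equal.
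\end{proof}

\section{Recovering The Density}\label{sec:4}

From here until Section~\ref{sec:7} all densities are finite. The first step is to recover $f_p$ from the profile.

\begin{theorem}\label{thm:finite}
For finite densities $p$ and $q$ the following are equivalent.
\begin{enumerate}
\item[(a)] They have the same work sequence.
\item[(b)] $f_p=f_q$; that is, $\holder{p}=\holder{q}$ and the two measures $\zeta$ are equal.
\item[(c)] $W_I(p\times r)=W_I(q\times r)$ for every finite density $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a), so that $\Phi_p=\Phi_q$. We claim that the profile determines the period. If $b=0$ then $\Phi_p(x)=f_p(x/2)$ is entire. If $b>0$ then $f_p(t)$ is a nonconstant polynomial in
$$
\cos bt=\frac{1-\kappa^2x^2}{1+\kappa^2x^2},\qquad x=T_b(t),\quad\kappa=\tanh(b/4).
$$
In that case $\Phi_p$ is a rational function whose poles are exactly $\pm i/\kappa$. This proves the claim, and (b) follows from $f_p=\Phi_p\circ T_b$.

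By Lemma~\ref{lemma:moment}, $G(p\times r)=\int f_pf_r\,d\gamma$, so (b) implies (c). Finally, (c) lets us replace the factors of $p^{\times k}$ by $q$ one at a time, which gives (a).
\end{proof}

What is left is a weighted version of the problem of finding a set from its differences. For $x>0$ put
$$
w_p(x)=\sum_{\substack{i,j\\p(i)=xp(j)}}p(j).
$$
Then $f_p(t)=\sum_xw_p(x)x^{1/2+it}$, so knowing $f_p$ is the same as knowing $w_p$. In particular the work sequence determines the number of boxes, which is $\sum_xw_p(x)$.

The next proof works inward from the largest ratio, like the backtracking method of Skiena, Smith and Lemke \cite{SSL}. In our case the weights make backtracking unnecessary.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:profile} and~\ref{thm:finite}, $w_p=w_q$. Now $w_q(1)\geq\sum_jq(j)=1$, with equality exactly when $q$ has no ties. Since $w_p(1)=1$, the probabilities of $q$ are distinct too. Let $P$ and $Q$ be the sets of values of $p$ and $q$.

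The largest $x$ with $w_p(x)>0$ is $\max P/\min P$, and there $w_p(x)=\min P$. So $P$ and $Q$ have the same least element $v_-$ and the same greatest element $v_+$. Suppose that their symmetric difference $D$ is not empty, and let
$$
x=\max_{v\in D}\ \max\left(\frac{v}{v_-},\frac{v_+}{v}\right).
$$
Since $D$ lies strictly between $v_-$ and $v_+$, we have $1<x<v_+/v_-$.

Consider the pairs of values with ratio $x$. A pair contained in $P\cap Q$ contributes equally to $w_p(x)$ and $w_q(x)$. By the choice of $x$, a pair that meets $D$ is either $(xv_-,v_-)$ with $xv_-\in D$, or $(v_+,v_+/x)$ with $v_+/x\in D$, and at least one of these occurs. Therefore
$$
0=w_p(x)-w_q(x)=\epsilon_1v_-+\epsilon_2\,v_+/x,
$$
where $\epsilon_1,\epsilon_2\in\{-1,0,1\}$ are not both zero. This is impossible because $0<v_-<v_+/x$.
\end{proof}

When there are ties the answer is arithmetic. Let $\mathcal L$ be the ring of finite sums $\sum c_jx_j^s$ with $c_j$ rational and $x_j$ positive and rational. It is the ring of Laurent polynomials over $\Q$ in the independent variables $2^s,3^s,5^s,\ldots$. It has unique factorization, and its units are the nonzero monomials $cx^s$.

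Put two boxes in the same class if the ratio of their probabilities is rational. Choosing one probability $y_\ell$ from each class, write
$$
Z_p(s)=\sum_\ell y_\ell^s\,P_\ell(s),\qquad P_\ell\in\mathcal L,
$$
and let $\Delta_p$ be a greatest common divisor of the $P_\ell$. It may be taken to be a polynomial with integer coefficients. A divisor $B$ of $\Delta_p$ has no real zero, since $Z_p$ has none. In particular $B(1)/B(0)>0$.

\begin{theorem}\label{thm:twins}
Finite densities $p$ and $q$ have the same work sequence if and only if
\begin{equation}\label{eqn:flip}
Z_q(s)=Z_p(s)\,\frac{B(1-s)}{B(s)}\left(\frac{B(1)}{B(0)}\right)^{2s-1}
\end{equation}
for some divisor $B$ of $\Delta_p$ in $\mathcal L$.
\end{theorem}

The use of unique factorization below comes from Rosenblatt and Seymour's description of sets with the same differences \cite{RS}. The additional point is that boxes are counted by integers, and this forces the reflected factor into $\mathcal L$.

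\begin{proof}
Write $U^*(s)=U(1-s)$. By Theorem~\ref{thm:finite} the work sequences agree exactly when $Z_pZ_p^*=Z_qZ_q^*$. Multiplying \eqref{eqn:flip} at $s$ by \eqref{eqn:flip} at $1-s$ gives this identity.

Conversely, assume the identity. The values of $p$ and $q$ generate a free abelian group under multiplication, with basis $g_1,\ldots,g_d$, say. Then $Z_p$ and $Z_q$ are Laurent polynomials with integer coefficients in the algebraically independent functions $g_1^s,\ldots,g_d^s$. Factor them over $\Q$ as
$$
Z_p=AB,\qquad Z_q=AC,
$$
with $B$ and $C$ coprime. They remain coprime over $\R$. Since $(x^s)^*=x\cdot x^{-s}$, the map $U\mapsto U^*$ is an involutive automorphism of the Laurent ring over $\R$. From $BB^*=CC^*$ we see that $C$ divides $B^*$ and that $B$ divides $C^*$. The latter says that $B^*$ divides $C$. Hence $C=ay^sB^*$ for some real $a\neq0$ and $y>0$.

Write $B=\sum c_jx_j^s$ with the $x_j$ distinct and the $c_j$ nonzero and rational. The coefficients of $C$ are then $ac_jx_j$. These are rational too, so all the ratios $x_j/x_1$ are rational. Moving the factor $x_1^s$ from $B$ to $A$, and changing $a$ and $y$ accordingly, we may assume that
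$$
B\in\mathcal L,\qquad Z_p=AB,\qquad Z_q/Z_p=ay^sB^*/B .
$$
The coefficients of $A$ are rational. Sorting its terms $cx^s$ by the class of $x$ modulo the positive rationals shows that $B$ divides every $P_\ell$ in $\mathcal L$, and so divides $\Delta_p$.

Finally, $Z_p$ and $Z_q$ agree at $s=1$, and they agree at $s=0$ because the numbers of boxes are equal. This gives $a=B(0)/B(1)$ and $ay=B(1)/B(0)$, which is \eqref{eqn:flip}.
\end{proof}

\begin{corollary}
A finite density has only finitely many finite twins. It has none if one of its values has an irrational ratio to each of its other distinct values.
\end{corollary}
\begin{proof}
The right side of \eqref{eqn:flip} is unchanged when $B$ is multiplied by a unit, and $\Delta_p$ has finitely many divisors up to units. Under the second hypothesis one of the $P_\ell$ is a unit, so $\Delta_p$ is a unit.
\end{proof}

To list the twins, one factors $\Delta_p$ and keeps the divisors for which \eqref{eqn:flip} has nonnegative integer coefficients. The divisor itself may have negative coefficients. For example, let $p$ have three boxes of each of the probabilities $1/81$, $2/81$, $8/81$ and $16/81$. With $z=2^s$,
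$$
Z_p(s)=3\cdot81^{-s}(1+z)^2(1-z+z^2).
$$
The choice $B=1-z+z^2$ gives $Z_q(s)=36^{-s}(4+6z+z^2+z^4)$. This twin has four boxes of probability $1/36$, six of $2/36$, one of $4/36$ and one of $16/36$. Both densities have ideal work $11/3$.

\section{Twins And Entropy}

Buck and Wiedemann show that a density of bounded entropy $h(p)=-\sum p(i)\log p(i)$ can have arbitrarily large ideal work. One might still hope that the whole work sequence would locate the entropy, at least approximately. It does not.

For $m\geq2$ we define two densities on $m^2$ boxes. The density $p_m$ gives probability $1-1/m$ to one box and divides the remainder equally among the others. The density $q_m$ divides probability $1-1/m^2$ equally among $m$ boxes and the remainder equally among the others. For $m=2$ these are the densities \eqref{eqn:four}.

\begin{theorem}\label{thm:entropy}
The densities $p_m$ and $q_m$ are twins. We have $h(q_m)>\log m$, while $h(p_m)\to0$ as $m\to\infty$.
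\end{theorem}
\begin{proof}
Each density takes two values, and in both cases their ratio is $x=(m-1)(m^2-1)$. Direct substitution gives, for both densities,
$$
w(x)=\frac1m,\qquad w(1/x)=\frac xm,\qquad w(1)=\frac{m^2+m-2}{m}.
$$
So Theorem~\ref{thm:finite} applies. Every probability in $q_m$ is less than $1/m$, which gives $h(q_m)>\log m$. Lastly,
$$
h(p_m)=-\left(1-\frac1m\right)\log\left(1-\frac1m\right)+\frac{\log(m^3-m)}{m}\longrightarrow0 .\qedhere
$$
\end{proof}

Thus a search that nearly always ends at the first box can cost exactly as much, in every Cartesian product, as a search that is nearly uniform on $m$ boxes. Nor is there an absolute bound on the number of twins. The $n+1$ densities $p_2^{\times j}\times q_2^{\times(n-j)}$ have the same work sequence and different largest probabilities.

The same examples settle the matter for all the R\'enyi entropies $h_\alpha(p)=(1-\alpha)^{-1}\log Z_p(\alpha)$, which are defined by limits at $\alpha=1$ and $\alpha=\infty$.

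\begin{corollary}
Let $0\leq\alpha\leq\infty$. The work sequence determines $h_\alpha(p)$ for every finite $p$ if and only if $\alpha=0$ or $\alpha=1/2$.
\end{corollary}
\begin{proof}
We have seen that it determines $h_0(p)=\log N$ and $h_{1/2}(p)=\log\holder{p}$. For $\alpha\geq1$ we have $h_\alpha(p_m)\leq h(p_m)$ and $h_\alpha(q_m)>\log m$. For $0<\alpha<1$, as $m\to\infty$,
$$
Z_{p_m}(\alpha)\sim1+m^{2-3\alpha},\qquad Z_{q_m}(\alpha)\sim m^{1-\alpha}+m^{2-4\alpha}.
$$
The ratio tends to infinity if $\alpha<1/2$ and to zero if $\alpha>1/2$.
\end{proof}

\section{How Many Powers Are Needed?}

A density on $N$ boxes has $N-1$ parameters. This suggests that some number of terms, depending only on $N$, should determine the rest of the work sequence. That is already false for $N=5$.

\begin{theorem}\label{thm:five}
For every $K\geq1$ there are two densities on five boxes whose work sequences agree for $k\leq K$ but are not identical.
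\end{theorem}
\begin{proof}
Put $\epsilon=4^{-K}$, and let $p$ and $q$ be obtained by dividing the weights
$$
\left(1,\tfrac\epsilon2,\tfrac\epsilon6,\tfrac\epsilon6,\tfrac\epsilon6\right)\quad\text{and}\quad
\left(1,\tfrac{3\epsilon}8,\tfrac{3\epsilon}8,\tfrac\epsilon8,\tfrac\epsilon8\right)
$$
by $1+\epsilon$. The largest ratios are $6/\epsilon$ and $8/\epsilon$, so $w_p\neq w_q$. By Theorem~\ref{thm:finite} the work sequences differ.

Let $k\leq K$. Say that a box of the $k$th power has \emph{level} $j$ if exactly $j$ of its coordinates are among the last four boxes. For either density its weight then lies between $(\epsilon/8)^j$ and $(\epsilon/2)^j$. Since $(\epsilon/8)^j>(\epsilon/2)^{j+1}$ for $j<K$, a box of lower level always has greater weight.

For $p$, level $j$ consists of $\binom kj$ copies of $\epsilon^jp_2^{\times j}$. It contains $\binom kj4^j$ boxes and has total weight $\binom kj\epsilon^j$. Splitting the double sum in Lemma~\ref{lemma:moment} by levels, we find
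$$
(1+\epsilon)^kG(p^{\times k})=\sum_{j=0}^k\binom kj^2\epsilon^jG(p_2^{\times j})+2\sum_{0\leq i<j\leq k}\binom ki4^i\binom kj\epsilon^j,
$$
where $G(p_2^{\times0})=1$. The same formula holds for $q$ with $q_2$ in place of $p_2$. The right sides agree by Theorem~\ref{thm:entropy}.
\end{proof}

At the other end of the sequence, the exponentially small error in Theorem~\ref{thm:profile} cannot be replaced by a fixed power of $k$.

\begin{proposition}
For every $a>0$ there are finite densities $p$ and $q$ with different work sequences such that $W_I(p^{\times k})/W_I(q^{\times k})=1+O(k^{-a})$.
\end{proposition}
\begin{proof}
Take an integer $n\geq2a+4$ and let $V(z)=(z-4)(z-2)^n$. Choose a polynomial $U$ of degree $n+1$ such that all $n+2$ coefficients of both $U$ and $U+V$ are positive integers. Since $V(4)=0$, the formulas
$$
Z_p(s)=U(4)^{-s}\,U(4^s),\qquad Z_q(s)=U(4)^{-s}\,(U+V)(4^s)
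$$
define densities. Since $V(1)\neq0$, they have different numbers of boxes and hence different work sequences. Since $V(2)=0$, $\holder{p}$ and $\holder{q}$ have a common value $M$.

Put $d=|4^{it}-1|$. Then $|f_p(t)-f_q(t)|\leq Cd^n$. Both measures $\zeta$ have an atom at $\log4$, so $f_p(t)$ and $f_q(t)$ are at most $M(1-cd^2)$ for some $c>0$. Uniformly in $t$, therefore,
$$
|f_p(t)^k-f_q(t)^k|\leq CkM^{k-1}d^ne^{-c(k-1)d^2}=O(k^{1-n/2}M^k).
$$
Integrate against $\gamma$ and divide by the bound $W_I(q^{\times k})\geq M^k/(1+k\log N)$ of \cite[Theorem 3]{BW}, where $N$ is the number of boxes of $q$. The relative error is $O(k^{2-n/2})$.
\end{proof}

\section{Infinitely Many Boxes}\label{sec:7}

Theorem~\ref{thm:profile} holds for all light-tailed densities, but we used finiteness to read the period from the profile. Among light-tailed densities, the only ones that can cause trouble are the infinite ones with positive period.

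\begin{theorem}
Let $p$ and $q$ be light-tailed densities with the same work sequence. If $p$ is finite then so is $q$. If $p$ is finite or has period $0$, then $f_p=f_q$.
\end{theorem}
\begin{proof}
We have $\Phi_p=\Phi_q$. Let $b$ be the period of $q$ and let $\zeta$ be its measure.

Suppose that $p$ is finite. By the proof of Theorem~\ref{thm:finite}, $\Phi_p$ is either entire or rational with poles $\pm i/\kappa$, where $\kappa<1$. So it is analytic near the segment $[-i,i]$. The function $T_b$ is analytic near $[-i/2,i/2]$ and maps that segment onto $[-i,i]$. Hence the function
$$
\holder{q}\int e^{yx}\,d\zeta(x)=\Phi_p(T_b(iy)),
$$
defined at first for small $y$, continues analytically along $-1/2\leq y\leq1/2$. By Landau's theorem \cite[Chapter II]{Widder}, the Laplace transform of a positive measure is singular at a finite abscissa of convergence. The integral must therefore converge at $y=1/2$. There the left side is $\sum_{i,j}q(i)$, the number of boxes of $q$. So $q$ is finite, and Theorem~\ref{thm:finite} gives $f_p=f_q$.

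Suppose instead that $p$ is infinite and has period $0$. Then $\Phi_p(x)=f_p(x/2)$ is almost periodic and not constant, so it has no limit as $x\to\infty$. If $b$ were positive, $\Phi_q(x)$ would tend to $f_q(\pi/b)$. Thus $b=0$ and $f_p=f_q$.
\end{proof}

The remaining case really is different, and it includes the geometric densities that maximize entropy for a given ideal work. The coincidence below is of the same kind as the one found in \cite{BMS} between the two-sided exponential law and a binomial law.

\begin{proposition}
Let $p(i)=\frac14(\frac34)^{i-1}$ for $i\geq1$. Let $q$ have two boxes of probability $\frac14$ and, for each $j\geq1$, four boxes of probability $\frac14\,3^{-j}$. Then $p$ and $q$ are twins, although the probabilities of $p$ are distinct and $f_p\neq f_q$.
\end{proposition}
\begin{proof}
For a period $b>0$ put $\beta=e^{-b/2}$, $\kappa=(1-\beta)/(1+\beta)$ and $x=T_b(t)$. Since $\tan(bt/2)=\kappa x$,
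$$
|1-\beta e^{ibt}|^2=\frac{(1-\beta)^2(1+x^2)}{1+\kappa^2x^2},\qquad
|1+\beta e^{ibt}|^2=\frac{(1+\beta)^2(1+\kappa^4x^2)}{1+\kappa^2x^2}.
$$
For $p$ we have $b=\log(4/3)$ and $\kappa=7-4\sqrt3$. Summing a geometric series gives
$$
f_p(t)=\frac{1-\beta^2}{|1-\beta e^{ibt}|^2},\qquad\Phi_p(x)=\frac{\kappa^{-1}+\kappa x^2}{1+x^2}.
$$
For $q$ we have $b=\log3$, $\kappa=2-\sqrt3$ and $Z_q(s)=2\cdot4^{-s}(1+3^{-s})/(1-3^{-s})$, so
$$
f_q(t)=\frac{|1+\beta e^{ibt}|^2}{|1-\beta e^{ibt}|^2},\qquad\Phi_q(x)=\frac{\kappa^{-2}+\kappa^2x^2}{1+x^2}.
$$
The profiles are equal because $(2-\sqrt3)^2=7-4\sqrt3$, so the work sequences are equal by \eqref{eqn:profile}. The periods differ, so $f_p\neq f_q$.
\end{proof}

The common work sequence begins $4,\,37,\ldots$. Together with the pair \eqref{eqn:four}, this example shows that Theorem~\ref{thm:main} needs both of its hypotheses: finitely many boxes, and no ties.

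\end{document}
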